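\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Asymptotic Normality\\ for Panel Quantile GMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the asymptotic normality
theorem of Galvao, Hounyo, and Lin (2026) for smoothed GMM in panel quantile
models with fixed effects, endogenous regressors, and serial dependence. The
proof rests on one inequality, which linearizes the sample moment at every
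point that satisfies the individual quantile constraints. It needs no
uniqueness or differentiability of the estimated fixed effects and no
empirical-process theory. The only probability theorems it imports are
Bernstein's inequality and Lyapunov's central limit theorem, both for
independent variables. We keep the growth condition $n/T\to0$ and the full
range of bandwidths, and we show that the original assumption on the joint
distribution of residuals at two dates can be dropped.
\end{abstract}

\section{Introduction}

Quantile regression (QR), introduced by \citet{KoenkerBassett78}, describes
how covariates move different parts of an outcome distribution.
\citet{Koenker04} brought it to panel data by giving each of $n$ individuals
an intercept. Each intercept is estimated from only $T$ observations, and the
main task of the asymptotic theory is to show that these $n$ errors do not
disturb the common slope.

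For unsmoothed panel QR, \citet{KatoGalvaoMontesRojas12} obtain a centered
normal limit when $n^2(\log n)^3/T\to0$, and \citet{GalvaoGuVolgushev20} come
within logarithmic factors of $n/T\to0$. \citet{GalvaoKato16} smooth the
criterion and derive the bias when $n$ and $T$ are proportional. More
recently, \citet{ChiangWu26} and \citet{ArellanoHigginsWeidner26} derive the
bias without smoothing. The former use the convexity of the criterion with
exogenous regressors. The latter cover instruments but assume independence
over time, given the individual heterogeneity.

\citet{GalvaoHounyoLin26}, henceforth GHL, allow endogeneity and serial
dependence together. Building on \citet{ChernozhukovHansen05} and
\citet{KaplanSun17}, they minimize a smoothed generalized method of moments
(GMM) criterion subject to one quantile constraint per individual. Their main
result, Theorem 4.1, gives a linear representation and a centered normal limit
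when $n/T\to0$. Its proof, the only one we know, differentiates the profiled
criterion. After existence and consistency, it goes through seven auxiliary
lemmas, which include several rates for the estimated intercepts, their local
uniqueness and differentiability, and convergence of the profiled Jacobian. It
also draws on the empirical-process inequalities of \citet{GalvaoKato16} and
on a block coupling that bounds the fourth moment of a kernel average.

We prove the same theorem with three simplifications. First, we never treat
the intercepts as functions of the slope. The constraints allow us to center
the instruments, exactly and before any expansion, so that the moment is
insensitive to the intercepts. A monotonicity argument bounds every root of
every constraint, and one Taylor expansion then linearizes the moment on the
whole feasible set. Comparing two values of the criterion finishes the proof.
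This removes the uniqueness lemma, the implicit function theorem, the profiled
Jacobian, and the separate maximal and average rates for the intercepts.

Second, after this centering a crude uniform error of $T^{-1/4}$ suffices,
because it reaches the remainder only through its square or multiplied by the
slope error. Such a bound follows from the classical Bernstein inequality on a
grid. No sharp variance bounds for kernel averages are needed, and so neither
is the two-date condition in GHL's Assumption (A6).

Third, the same crude bound controls the one second-order term that must be
averaged over individuals. A one-line estimate replaces the block coupling.

The individual tools have earlier sources. Centering a score against a
nuisance score is due to \citet{Neyman59}; for panels, see
\citet{HahnNewey04} and \citet{BonhommeJochmansWeidner24}. The centered
instrument and the second-order term both appear in GHL, where they emerge
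from recombining separate expansions. Taylor expansion of smoothed quantile
scores follows \citet{Horowitz98} and \citet{GalvaoKato16}. Bounding the means
and variances of independent remainders separately is the method of
\citet{GalvaoGuVolgushev20}, and GHL use it as well. The final comparison of
criterion values is that of \citet{PakesPollard89}. Our contribution is the
inequality in Proposition \ref{prop:linear} and the observation that crude
estimates are enough to prove and apply it.

Sections \ref{sec:model} and \ref{sec:est} recall the model and the estimator.
Section \ref{sec:asy} states the assumptions and results, and Section
\ref{sec:conc} closes the discussion. Complete proofs, which use no result of
GHL, are in Appendix \ref{app:proofs}.

As for notation, $\|\cdot\|$ is the Euclidean norm of the entries of a vector
or array, and $\bar X_i=T^{-1}\sum_{t=1}^T X_{it}$. Limits are taken as
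$n\to\infty$ and $T=T_n\to\infty$. The letter $C$ denotes a positive constant
that may change between occurrences. Neither $C$ nor the constants in
$O(\cdot)$ depend on $i$, $n$, the parameter value, or the sample.

\section{Model and identification}\label{sec:model}

We observe an outcome $y_{it}\in\mathbb R$, regressors
$x_{it}\in\mathbb R^{d_\beta}$, and instruments $z_{it}\in\mathbb R^{d_z}$ for
$i\le n$ and $t\le T$. The dimensions and the quantile index $\tau\in(0,1)$
are fixed. The true intercepts $\alpha_{i0}\in\mathcal A\subset\mathbb R$ and
slope $\beta_0\in\mathcal B\subset\mathbb R^{d_\beta}$ are nonrandom, and the
residual $u_{it}=y_{it}-\alpha_{i0}-x_{it}'\beta_0$ satisfies
\begin{equation}\label{eq:moments}
\E[1(u_{it}\le0)-\tau]=0,\qquad \E[z_{it}\{1(u_{it}\le0)-\tau\}]=0 .
\end{equation}
Let $A_i(\alpha,\beta)=P(y_{it}\le\alpha+x_{it}'\beta)-\tau$, which is
nondecreasing in $\alpha$, and let $\alpha_i(\beta)$ solve
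$A_i(\alpha,\beta)=0$. The slope is identified, through Assumption (A5) below,
as the zero of
\[
m_n(\beta)=\frac1n\sum_{i=1}^n
\E\big[z_{it}\{1(y_{it}\le\alpha_i(\beta)+x_{it}'\beta)-\tau\}\big].
\]

\section{Estimation}\label{sec:est}

Take a kernel $K$, its integral $G(s)=\int_{-\infty}^sK(v)\,dv$, and a
bandwidth $h=h_n$. With $\bm\alpha=(\alpha_1,\ldots,\alpha_n)'$, define
\begin{gather*}
g_{it}(\alpha,\beta)=G\Big(\frac{\alpha+x_{it}'\beta-y_{it}}{h}\Big)-\tau,\\
\widehat A_i(\alpha,\beta)=\frac1T\sum_{t=1}^Tg_{it}(\alpha,\beta),\qquad
\widehat H_n(\bm\alpha,\beta)
=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^Tz_{it}\,g_{it}(\alpha_i,\beta).
\end{gather*}
Call $(\bm\alpha,\beta)\in\mathcal A^n\times\mathcal B$ \emph{feasible} if
$\widehat A_i(\alpha_i,\beta)=0$ for every $i\le n$. Since $K$ may take
negative values, these equations can have several roots. Given a symmetric
positive definite matrix $\widehat W$, the estimator
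$(\widehat{\bm\alpha},\widehat\beta)$ is any measurable minimizer of
\[
\widehat H_n(\bm\alpha,\beta)'\,\widehat W\,\widehat H_n(\bm\alpha,\beta)
\]
over the feasible set, which is compact. If that set is empty, the estimator
is defined arbitrarily. Minimizing first over $\bm\alpha$ gives GHL's profiled
form of the same estimator.

\section{Asymptotic properties}\label{sec:asy}

\subsection{Centered GMM representation}

Let $f_i(u\mid q)$ be the density of $u_{it}$ given
$q_{it}=(x_{it}',z_{it}')'$. Put $f_i(0)=\E[f_i(0\mid q_{it})]$ and
\[
s_i=1/f_i(0),\qquad
\gamma_i=s_i\E[f_i(0\mid q_{it})x_{it}],\qquad
\delta_i=s_i\E[f_i(0\mid q_{it})z_{it}].
\]
The sample and population moments with centered instruments are
\begin{align*}
\widehat B_i(\alpha,\beta)
&=\frac1T\sum_{t=1}^T(z_{it}-\delta_i)\,g_{it}(\alpha,\beta),\\
B_i(\alpha,\beta)
&=\E\big[(z_{it}-\delta_i)\{1(y_{it}\le\alpha+x_{it}'\beta)-\tau\}\big].
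\end{align*}
Centering subtracts a multiple of each constraint. Hence, at every feasible
point,
\begin{equation}\label{eq:centered}
\widehat H_n(\bm\alpha,\beta)=\frac1n\sum_{i=1}^n\widehat B_i(\alpha_i,\beta),
\qquad\text{and likewise}\qquad
m_n(\beta)=\frac1n\sum_{i=1}^nB_i(\alpha_i(\beta),\beta).
\end{equation}
Write $\theta=(\alpha,\beta')'$ and $\theta_{i0}=(\alpha_{i0},\beta_0')'$, and
set
\[
\psi_{it}=(z_{it}-\delta_i)\{1(u_{it}\le0)-\tau\},\quad
\omega_{it}=G(-u_{it}/h)-\tau,\quad
\kappa_{it}=(z_{it}-\delta_i)\frac{K(-u_{it}/h)}{h}.
\]
Thus $\bar\omega_i=\widehat A_i(\theta_{i0})$ and
$\bar\kappa_i=\partial_\alpha\widehat B_i(\theta_{i0})$.

\subsection{Assumptions}

We maintain \eqref{eq:moments} and number the conditions as in GHL.
\begin{description}
\item[(A1)] The processes $\{(y_{it},q_{it}):t\in\mathbb Z\}$ are independent
across $i$. Each is strictly stationary, with $\beta$-mixing coefficient at
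lag $j$ at most $Ca^j$, for a common $a\in(0,1)$.

\item[(A2)] $\|q_{it}\|\le C$ almost surely.

\item[(A3)] $\mathcal A$ and $\mathcal B$ are compact, and their interiors
contain the $\alpha_{i0}$ and $\beta_0$, respectively.

\item[(A4)] The densities $f_i(u\mid q)$ exist, and $\inf_if_i(0)>0$.

\item[(A5)] The solutions $\alpha_i(\beta)$, for $i\ge1$ and
$\beta\in\mathcal B$, exist and lie in one compact subset of the interior of
$\mathcal A$, with $\alpha_i(\beta_0)=\alpha_{i0}$. For each $\varepsilon>0$
there is $c_\varepsilon>0$ such that, for large $n$, all $i\le n$, and all
$(\alpha,\beta)\in\mathcal A\times\mathcal B$,
\[
\|m_n(\beta)\|\ge c_\varepsilon\ \text{ if }\ \|\beta-\beta_0\|\ge\varepsilon,
\qquad
|A_i(\alpha,\beta)|\ge c_\varepsilon\ \text{ if }\
|\alpha-\alpha_i(\beta)|\ge\varepsilon .
\]

\item[(A6)] For an integer $r\ge4$, $f_i(u\mid q)$ and its first $r$
derivatives in $u$ are continuous in $u$ and bounded uniformly in $(i,u,q)$.

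\item[(A7)] $D_n=n^{-1}\sum_{i=1}^n
\E[f_i(0\mid q_{it})z_{it}(x_{it}-\gamma_i)']\to D$ and
$\widehat W\stackrel{p}{\to}W$, where $W$ and $D'WD$ are positive definite.

\item[(A8)] $K$ has bounded support and a Lipschitz derivative,
$\int K(s)\,ds=1$, and $\int s^jK(s)\,ds=0$ for $1\le j<r$.

\item[(A9)] $h\asymp T^{-c}$ with $1/r<c<1/3$.

\item[(A10)] $n^{-1}\sum_{i=1}^n\Var(\sqrt T\,\bar\psi_i)\to\Omega$, a
positive definite matrix, and $\max_{i\le n}\|\Lambda_{ni}\|\le C$, where
\[
\Lambda_{ni}=\sum_{|j|<T}\Big(1-\frac{|j|}T\Big)
\Cov(\omega_{i1},\kappa_{i,1+j})=T\Cov(\bar\omega_i,\bar\kappa_i).
\]
\end{description}
Each condition is implied by its counterpart in GHL. The substantive
difference is in (A6). GHL also require that residuals at any two distinct
dates, evaluated near the true parameter, fall in
$[-\varepsilon_1,\varepsilon_1]\times[-\varepsilon_2,\varepsilon_2]$ with
probability $O(\varepsilon_1\varepsilon_2)$. We omit this requirement. It
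excludes, for example, the geometrically mixing error process that keeps its
previous value with probability one half and is otherwise drawn afresh.

\subsection{Linearization and limiting distribution}

All results below assume \eqref{eq:moments}, (A1)--(A10), and $n/T\to0$. Stack
the moments as $\widehat M_i=(\widehat A_i,\widehat B_i')'$ and
$M_i=(A_i,B_i')'$. Let $\Theta$ be a closed ball containing
$\mathcal A\times\mathcal B$, let $\nabla$ denote differentiation in $\theta$,
and put
\[
\rho=T^{-1/4}.
\]
We begin with the only uniform probability estimate in the paper.

\begin{lemma}[Uniform approximation]\label{lem:uniform}
There are events $\mathcal E_n$ with $P(\mathcal E_n^c)=O(T^{-2})$ on which,
for all $i\le n$ and everywhere on $\Theta$,
\[
\|\widehat M_i-M_i\|\le C\rho,\qquad
\|\nabla\widehat M_i-\nabla M_i\|\le C\rho,\qquad
\|\nabla^2\widehat M_i\|\le C .
\]
\end{lemma}

The first of these bounds gives consistency in the usual way.

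\begin{proposition}[Existence and consistency]\label{prop:consistency}
On $\mathcal E_n$, for large $n$, every $\beta\in\mathcal B$ is the slope of
some feasible point. Moreover, $\widehat\beta\stackrel{p}{\to}\beta_0$.
\end{proposition}

The next result is the central step. Its proof is deterministic, and its bound
is the same whichever roots of the constraints are chosen.

\begin{proposition}[Linearization on the feasible set]\label{prop:linear}
Let $Y_i=\widehat B_i(\theta_{i0})-s_i\bar\omega_i\bar\kappa_i$. On
$\mathcal E_n$, for large $n$, every feasible point $(\bm\alpha,\beta_0+b)$
satisfies
\[
\Big\|\widehat H_n(\bm\alpha,\beta_0+b)-\frac1n\sum_{i=1}^nY_i-D_nb\Big\|
\le C\Big(\frac1T+\frac1n\sum_{i=1}^n\bar\omega_i^2+\rho\|b\|+\|b\|^2\Big).
\]
\end{proposition}

The $Y_i$ are independent and involve no estimated parameter, so their average
can be analyzed through means and variances. This yields GHL's theorem.

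\begin{theorem}[Asymptotic normality]\label{thm:main}
Under \eqref{eq:moments}, (A1)--(A10), and $n/T\to0$,
\[
\sqrt{nT}(\widehat\beta-\beta_0)
=-(D'WD)^{-1}D'W\frac1{\sqrt{nT}}\sum_{i=1}^n\sum_{t=1}^T\psi_{it}+o_p(1)
\stackrel{d}{\to}N(0,\Sigma_\beta),
\]
with $\Sigma_\beta=(D'WD)^{-1}D'W\Omega WD(D'WD)^{-1}$. For $W=\Omega^{-1}$,
this matrix equals $(D'\Omega^{-1}D)^{-1}$.
\end{theorem}

\begin{remark}
The proof isolates the role of each rate condition. The bound $c<1/3$ keeps
the sample second derivatives bounded, and $c>1/r$ makes the smoothing bias
$o(T^{-1})$. The bound on $\Lambda_{ni}$ is used once, to show that
$\E[Y_i]=O(T^{-1})$. Finally, $n/T\to0$ says exactly that terms of order
$T^{-1}$ are negligible next to $(nT)^{-1/2}$.
\end{remark}

\section{Concluding remarks}\label{sec:conc}

The limit distribution of the smoothed panel quantile GMM estimator follows
from a Taylor expansion on the feasible set, with no analysis of how the
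estimated intercepts vary with the slope. The argument covers every minimizer
and every weighting matrix allowed by (A7). We have not revisited GHL's
separate results on consistency under weaker growth conditions or on
covariance estimation.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{app:proofs}

Throughout, $n$ is large, so that $n\le T$. By (A9), $h^r=o(T^{-1})$ and
$h^{-3}=o(T)$. By (A2), (A4), and (A6), $s_i$ and $\delta_i$ are uniformly
bounded. Conditioning on $q_{it}$ replaces the indicator in $M_i$ by the
conditional distribution function of $u_{it}$ at
$\alpha-\alpha_{i0}+x_{it}'(\beta-\beta_0)$. Hence the derivatives of $M_i$ up
to order $r+1$ are bounded on $\mathbb R^{1+d_\beta}$, uniformly in $i$, and
\begin{equation}\label{eq:population}
\begin{gathered}
M_i(\theta_{i0})=0,\qquad
\partial_\alpha A_i(\theta_{i0})=f_i(0),\\
\partial_\alpha B_i(\theta_{i0})=0,\qquad
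\frac1n\sum_{i=1}^n\partial_{\beta'}B_i(\theta_{i0})=D_n .
\end{gathered}
\end{equation}
The third identity is the definition of $\delta_i$. In the fourth, both sides
equal the average over $i$ of
$\E[f_i(0\mid q_{it})z_{it}x_{it}']-f_i(0)\delta_i\gamma_i'$.

\subsection{Proof of Lemma \ref{lem:uniform}}

We first record three standard facts about mixing averages, with proofs. For
the moment bounds, compare \citet[Section 27]{Billingsley95}. The tail bound
uses the comparison with independent variables found in \citet{Yu94}, applied
to interleaved subsequences as in \citet{ModhaMasry96}.

\begin{lemma}\label{lem:mixing}
Fix $i$, and let $X_t=\phi(y_{it},q_{it})$ be real-valued with $|X_t|\le1$,
$\E X_t=0$, and $\E X_t^2\le\sigma^2$. Let $\bar X=T^{-1}\sum_{t=1}^TX_t$.
With constants that do not depend on $\phi$:
\begin{enumerate}
\item[(a)] $\E\bar X^2\le C\sigma/T$;
\item[(b)] $\E\bar X^4\le C/T^2$;
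\item[(c)] for $\lambda>0$ and integers $1\le L\le T/2$,
\[
P(|\bar X|>\lambda)\le
2L\exp\Big\{-\frac{T\lambda^2}{4L(\sigma^2+\lambda)}\Big\}+CTa^L .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the definition of $\beta$-mixing, the joint law of the data up to date $t$
and the data from date $t+j$ onward is within $Ca^j$, in total variation, of
the product of the two marginal laws. In particular, functions of these two
pieces that are bounded by one have covariance at most $Ca^j$ in absolute
value.

(a) Sum the bounds
$|\E X_tX_{t+j}|\le\min(\sigma^2,Ca^j)\le C\sigma a^{j/2}$.

(b) Take dates $t_1\le t_2\le t_3\le t_4$ with successive gaps $j_1,j_2,j_3$.
Splitting the product at the largest gap gives
\[
|\E X_{t_1}X_{t_2}X_{t_3}X_{t_4}|\le C\{a^{(j_1+j_2+j_3)/3}+a^{j_1+j_3}\}.
\]
The second term bounds $|\E X_{t_1}X_{t_2}\cdot\E X_{t_3}X_{t_4}|$, which
arises when the middle gap is largest. The sum over $j_1,j_3\ge0$ is bounded,
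and $(t_1,j_2)$ takes at most $T^2$ values.

(c) Split the dates into residue classes modulo $L$. If $|\bar X|>\lambda$,
the average over some class exceeds $\lambda$ in absolute value. A class has
$N\ge T/(2L)$ members. Detaching them one at a time shows that their joint law
is within $CNa^L$, in total variation, of the law of $N$ independent copies of
$X_1$. For independent copies, Bernstein's inequality bounds the probability
that the average exceeds $\lambda$ in absolute value by
$2\exp\{-N\lambda^2/(2\sigma^2+2\lambda/3)\}$. Now sum over the $L$ classes.
\end{proof}

We apply this lemma to uniformly bounded vectors entry by entry, after
centering and dividing by a constant.

\begin{proof}[Proof of Lemma \ref{lem:uniform}]
Since $G(v/h)=\int K(s)1(hs\le v)\,ds$, we have
\[
\E\widehat M_i(\alpha,\beta)=\int K(s)\,M_i(\alpha-hs,\beta)\,ds .
\]
The derivatives involved are bounded for each $h$, so we may differentiate
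twice under the expectation and the integral. This gives
$\|\E\nabla^2\widehat M_i\|\le C$. Expanding $M_i$ and $\nabla M_i$ in $hs$
and using the vanishing moments of $K$ gives
\begin{equation}\label{eq:bias}
\|\E\widehat M_i-M_i\|+\|\E\nabla\widehat M_i-\nabla M_i\|\le Ch^r .
\end{equation}

It remains to bound the deviations from the means. Fix $i$, $\theta$, and
$k\in\{0,1,2\}$. Each entry of $h^k\nabla^k\widehat M_i(\theta)$ is a time
average of uniformly bounded variables. For $k\ge1$ these variables vanish
unless $|y_{it}-\alpha-x_{it}'\beta|\le Ch$, an event of probability $O(h)$ by
(A6). Apply Lemma \ref{lem:mixing}(c) with $L=\lceil(\log T)^2\rceil$ and with
$\sigma^2$ and $\lambda$ of the following orders:
\[
\begin{array}{c|ccc}
k&\sigma^2&\lambda&T\lambda^2/(\sigma^2+\lambda)\\ \hline
0&1&\rho&T^{1/2}\\
1&h&h\rho&T^{1/2}h\\
2&h&h^2&Th^3
\end{array}
\]
Because $c<1/3$, each entry in the last column grows like a positive power of
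$T$. Thus $\|\nabla^k\widehat M_i(\theta)-\E\nabla^k\widehat M_i(\theta)\|$ is
at most $C\rho$ for $k=0,1$ and at most $C$ for $k=2$, except with a
probability that decays faster than every power of $T$, uniformly in
$(i,\theta)$.

Let $\mathcal E_n$ be the event that these bounds hold for all $i\le n$ at all
points of a $T^{-2}$-net of $\Theta$ of size $O(T^{2(1+d_\beta)})$. The union
bound gives $P(\mathcal E_n^c)=O(T^{-2})$. By (A2) and (A8), the functions
$\nabla^k\widehat M_i$, $k\le2$, and their means are Lipschitz with constant
$Ch^{-3}\le CT$. Passing from the net to $\Theta$ therefore adds at most
$C/T$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:consistency}}

\begin{proof}
By (A5), all the intervals
$[\alpha_i(\beta)-\varepsilon,\alpha_i(\beta)+\varepsilon]$ lie in
$\mathcal A$ if $\varepsilon>0$ is small. Fix such an $\varepsilon$ and work
on $\mathcal E_n$, with $n$ so large that (A5) applies and
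$|\widehat A_i-A_i|<c_\varepsilon$. Since $A_i$ is nondecreasing in $\alpha$,
the number $\widehat A_i(\alpha,\beta)$ is nonzero and has the sign of
$\alpha-\alpha_i(\beta)$ whenever $\alpha\in\mathcal A$ and
$|\alpha-\alpha_i(\beta)|\ge\varepsilon$. So the continuous function
$\widehat A_i(\cdot,\beta)$ has a root in $\mathcal A$, and all such roots are
within $\varepsilon$ of $\alpha_i(\beta)$.

By \eqref{eq:centered}, Lemma \ref{lem:uniform}, and the Lipschitz continuity
of $B_i$, every feasible point then satisfies
\[
\|\widehat H_n(\bm\alpha,\beta)-m_n(\beta)\|\le C(\rho+\varepsilon).
\]
As $\varepsilon$ is arbitrary, the left side is $o_p(1)$ uniformly over the
feasible set. Now $m_n(\beta_0)=0$, so comparison with a feasible point of
slope $\beta_0$ shows that the minimized criterion is $o_p(1)$. Since $W$ is
positive definite, $\widehat H_n(\widehat{\bm\alpha},\widehat\beta)=o_p(1)$.
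Hence $m_n(\widehat\beta)=o_p(1)$, and (A5) gives
$\widehat\beta\stackrel{p}{\to}\beta_0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:linear}}

\begin{proof}
Work on $\mathcal E_n$. Fix a feasible point with slope $\beta=\beta_0+b$ and
an index $i$, and put $\Delta=\alpha_i-\alpha_{i0}$. Both $\Delta$ and $b$ are
bounded by (A3). Lemma \ref{lem:uniform} and \eqref{eq:population} give
\begin{equation}\label{eq:small}
|\bar\omega_i|\le C\rho,\qquad\|\bar\kappa_i\|\le C\rho .
\end{equation}
The second bound is the gain from centering the instruments.

\medskip\noindent\textbf{Size of a root.}
The function $A_i(\cdot,\beta_0)$ is nondecreasing and vanishes at
$\alpha_{i0}$. By (A4) and the bound on its second derivative, its slope is
bounded away from zero within a fixed distance of $\alpha_{i0}$, uniformly in
$i$. Since $\Delta$ is bounded, it follows that
$|\Delta|\le C|A_i(\alpha_i,\beta_0)|$. On the other hand,
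$\widehat A_i(\alpha_i,\beta)=0$, and the function $\widehat A_i-A_i$ equals
$\bar\omega_i$ at $\theta_{i0}$ and is $C\rho$-Lipschitz on $\Theta$. Thus
\[
|A_i(\alpha_i,\beta_0)|
\le|(\widehat A_i-A_i)(\alpha_i,\beta)|+C\|b\|
\le|\bar\omega_i|+C\rho|\Delta|+C\|b\| .
\]
Because $\rho\to0$, the term $C\rho|\Delta|$ can be absorbed, leaving
\begin{equation}\label{eq:root}
|\Delta|\le C(|\bar\omega_i|+\|b\|).
\end{equation}

\medskip\noindent\textbf{Expansion.}
Expand $\widehat M_i(\alpha_i,\beta)$ around $\theta_{i0}$. By Lemma
\ref{lem:uniform} and \eqref{eq:root}, the Taylor remainder is
$O(\bar\omega_i^2+\|b\|^2)$, and
$\nabla\widehat M_i(\theta_{i0})=\nabla M_i(\theta_{i0})+O(\rho)$. The two
blocks of the expansion are therefore
\begin{align}
0&=\bar\omega_i+f_i(0)\Delta+O(\rho|\Delta|+\bar\omega_i^2+\|b\|),
\label{eq:taylorA}\\
\widehat B_i(\alpha_i,\beta)
&=\widehat B_i(\theta_{i0})+\bar\kappa_i\Delta
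+\partial_{\beta'}B_i(\theta_{i0})\,b
+O(\bar\omega_i^2+\rho\|b\|+\|b\|^2).
\label{eq:taylorB}
\end{align}
By \eqref{eq:small}--\eqref{eq:taylorA},
$|\Delta+s_i\bar\omega_i|\le C(\rho|\bar\omega_i|+\|b\|)$. Since
$\|\bar\kappa_i\|\le C\rho$ and $\rho^4=T^{-1}$, replacing $\Delta$ by
$-s_i\bar\omega_i$ in \eqref{eq:taylorB} causes an error of at most
\[
C(\rho^2|\bar\omega_i|+\rho\|b\|)\le C(T^{-1}+\bar\omega_i^2+\rho\|b\|).
\]
Make this replacement, average over $i$, and use \eqref{eq:centered} and
\eqref{eq:population}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $e_n=(nT)^{-1/2}$ and $\Psi_n=n^{-1}\sum_{i=1}^n\bar\psi_i$. Note that
$T^{-1}=o(e_n)$.

\medskip\noindent\textbf{The leading term.}
The vectors $\sqrt T\,\bar\psi_i$ are independent and, by \eqref{eq:moments},
centered. Their fourth moments are uniformly bounded by Lemma
\ref{lem:mixing}(b). Lyapunov's theorem and (A10) give
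\begin{equation}\label{eq:clt}
\sqrt{nT}\,\Psi_n\stackrel{d}{\to}N(0,\Omega).
\end{equation}

\medskip\noindent\textbf{The remainder.}
Write
\[
R_i=Y_i-\bar\psi_i=\bar\xi_i-s_i\bar\omega_i\bar\kappa_i,\qquad
\xi_{it}=(z_{it}-\delta_i)\{G(-u_{it}/h)-1(u_{it}\le0)\}.
\]
By \eqref{eq:population} and \eqref{eq:bias}, the means of $\bar\xi_i$,
$\bar\omega_i$, and $\bar\kappa_i$ are all $O(h^r)$. Hence, by (A10),
\[
\E R_i=-s_i\Lambda_{ni}/T+O(h^r)=O(T^{-1}).
\]
Lemma \ref{lem:mixing}(a) gives $\E\bar\omega_i^2\le C/T$. The vector
$\xi_{it}$ is bounded and vanishes unless $|u_{it}|\le Ch$, so
$\E\|\xi_{it}\|^2\le Ch$. The same lemma then gives
$\E\|\bar\xi_i\|^2\le C(\sqrt h/T+h^{2r})=o(T^{-1})$. For the product term,
use \eqref{eq:small} on $\mathcal E_n$ and the trivial bound
$\|\bar\omega_i\bar\kappa_i\|\le C/h$ on its complement:
\[
\E\|\bar\omega_i\bar\kappa_i\|^2
\le C\rho^2\E\bar\omega_i^2+Ch^{-2}P(\mathcal E_n^c)=o(T^{-1}).
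\]
All these bounds are uniform in $i$. Since the $R_i$ are independent,
\begin{equation}\label{eq:remainder}
nT\,\E\Big\|\frac1n\sum_{i=1}^nR_i\Big\|^2
\le nT\max_{i\le n}\|\E R_i\|^2+T\max_{i\le n}\E\|R_i\|^2
\le\frac{Cn}T+o(1)\to0 .
\end{equation}

\medskip\noindent\textbf{Minimization.}
Combine Proposition \ref{prop:linear} with \eqref{eq:remainder}, with
$n^{-1}\sum_i\bar\omega_i^2=O_p(T^{-1})$, and with $D_n\to D$. For any random
$b=o_p(1)$, uniformly over $\bm\alpha$ such that $(\bm\alpha,\beta_0+b)$ is
feasible,
\[
\widehat H_n(\bm\alpha,\beta_0+b)=\Psi_n+Db+o_p(e_n+\|b\|).
\]
Since $\Psi_n=O_p(e_n)$ and $\widehat W=O_p(1)$, the criterion at such points
equals
\begin{equation}\label{eq:quadratic}
Q(b)+o_p(e_n^2+\|b\|^2),\qquad\text{where}\quad
Q(b)=(\Psi_n+Db)'\widehat W(\Psi_n+Db).
\end{equation}
The quadratic $Q$ is minimized at
$b^*=-(D'\widehat WD)^{-1}D'\widehat W\Psi_n=O_p(e_n)$. By (A3) and
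Proposition \ref{prop:consistency}, with probability approaching one
$\beta_0+b^*$ is the slope of a feasible point. The same proposition gives
$\widehat b=\widehat\beta-\beta_0=o_p(1)$. Apply \eqref{eq:quadratic} at
$\widehat b$ and at $b^*$. Because the estimator minimizes the criterion,
\[
(\widehat b-b^*)'D'\widehat WD(\widehat b-b^*)
=Q(\widehat b)-Q(b^*)
\le o_p(1)\,(e_n^2+\|\widehat b-b^*\|^2),
\]
where we used $\|\widehat b\|\le\|\widehat b-b^*\|+O_p(e_n)$. The matrix
$D'\widehat WD$ converges in probability to a positive definite limit, so
$\widehat b-b^*=o_p(e_n)$. Therefore
\[
\widehat\beta-\beta_0=-(D'WD)^{-1}D'W\,\Psi_n+o_p(e_n).
\]
This is the linear representation. The normal limit follows from
\eqref{eq:clt}, and the formula for $W=\Omega^{-1}$ follows by substitution.
\end{proof}

\end{document}
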